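# On Scheduling a Single Machine with Few Job Types: A Compact MIP Formulation and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive single machine scheduling with piecewise linear costs. The jobs fall into $k$ types of identical jobs, and all numbers, including the multiplicities of the types, are written in binary. Let $m$ be the number of intervals on which all costs are linear. Suppose that there are no release dates and that the costs are non-decreasing, with integer slopes at most $\omega$. For this case we give an exact MIP of polynomial size with $O(km+m\log\omega)$ integer variables. Hence minimizing total tardiness, with or without deadlines, is fixed-parameter tractable in $k$. This remains true on any number of identical machines.

In contrast, we prove that $1\,||\sum w_jT_j$, $1\,|\,\bar d_j\,|\sum w_jC_j$, $1\,|\,r_j\,|\sum C_j$ and $1\,||\sum(E_j+T_j)$ are W[1]-hard in $k$. Together with known results, this classifies the classical single machine objectives, with or without release dates and deadlines, as fixed-parameter tractable or W[1]-hard in the number of types.

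**Keywords:** Mixed Integer Program, Scheduling, High Multiplicity, Tardiness, Parameterized Complexity

## 1 Introduction

A single machine has to process jobs of $k$ types without preemption. There are $n_j$ jobs of type $j$. Each has a processing time $p_j>0$, a release date $r_j$ and a deadline $\bar d_j$, and it costs $F_j(t)$ if it is completed at time $t$. We look for a schedule of minimum total cost.

Following Baptiste and Sadykov [3], we assume that the horizon $(0,T]$ comes with a *linear partition* into intervals $I_u=(e_{u-1},e_u]$, $1\le u\le m$. This means that all release dates and deadlines are among the points $e_u$, and that
$$F_j(t)=f_j^u+w_j^u\,(t-e_{u-1}),\qquad t\in I_u .$$
All data and starting times are integers. The data are written in binary, and $L$ is their total length. A problem is *fixed-parameter tractable* (FPT) in $k$ if it can be solved in time $f(k)L^{O(1)}$.

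The interval-indexed MIP of [3] has binary variables for every job and every interval. Its authors observe that their large practical instances contain many identical jobs, and they propose to exploit this. The best outcome would be a formulation whose number of integer variables depends only on $k$ and $m$. By Lenstra's theorem [20], the problem would then be FPT. We determine for which classical objectives fixed-parameter tractability holds.

Our first contribution is a formulation for instances with no release dates and non-decreasing costs of slope at most $\omega\ge 1$ (Section 4). It has at most $3km+m\lceil\log_2\omega\rceil$ integer variables, however large the processing times and multiplicities are. The natural objective is a non-convex quadratic function. We show that it can be replaced by a convex function minus $m$ terms, each with at most $\omega$ linear pieces (Section 3). For formulations in which the multiplicities are right-hand sides, a term of order $m\log\omega$ is unavoidable.

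Our second contribution is that the problem becomes W[1]-hard in $k+m$ as soon as we allow large slopes, release dates or earliness costs (Section 5). In the last two cases unit weights suffice. The hard instances consist of only $O(k)$ integers.

Table 1 gives the resulting classification.

| Objective | No time windows | Deadlines only | Release dates, with or without deadlines |
|---|---|---|---|
| $C_{\max}$, $L_{\max}$, $T_{\max}$, $\sum w_jU_j$ | FPT | FPT | FPT |
| $\sum C_j$ | FPT | FPT | **W[1]-hard** |
| $\sum T_j$ | **FPT** | **FPT** | **W[1]-hard** |
| $\sum w_jC_j$ | FPT | **W[1]-hard** | **W[1]-hard** |
| $\sum w_jT_j$ | **W[1]-hard** | **W[1]-hard** | **W[1]-hard** |
| Earliness-tardiness, weighted or not | **W[1]-hard** | **W[1]-hard** | **W[1]-hard** |

Table 1: One machine, parameter $k$, all numbers in binary. Bold entries are proved here.

## 2 Literature Review

For a job with due date $d_j$, the lateness is $L_j=C_j-d_j$, the tardiness is $T_j=(C_j-d_j)^+$ and the earliness is $E_j=(d_j-C_j)^+$. We put $U_j=1$ if $T_j>0$, and $U_j=0$ otherwise. In the names of problems, sums range over all jobs. For the sum objectives of Table 1 we have $m=O(k)$.

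### 2.1 Scheduling with Identical Jobs

High multiplicity scheduling was studied by Hochbaum and Shamir [11]. Smith's rules [27] solve $1\,||\sum w_jC_j$ and $1\,|\,\bar d_j\,|\sum C_j$, and they can be applied to whole groups of identical jobs. Goemans and Rothvoss [7] describe the job sets that fit on a machine with time windows by a number of integer variables depending only on $k$. The first row of Table 1 follows from such a description and Lenstra's theorem.

Knop et al. [17] treat $\sum w_jC_j$ and $\sum w_jT_j$ with release dates, and obtain FPT algorithms when the largest processing time is a parameter together with $k$. They single out such objectives with large processing times on many machines as an open area. Part 1 of Theorem 3 in their preprint also states fixed-parameter tractability in the numbers of types and machines alone. Our Theorem 3 shows that, for binary data, this last statement cannot hold unless FPT = W[1].

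The closest hardness results known to us use many distinct numbers. Koutecký and Zink [19] use few job types but many different machines. Heeger and Hermelin [9] prove W[1]-hardness of $1\,||\sum w_jU_j$ in the number of distinct processing times or weights, with an unbounded number of job types. Mnich and van Bevern [23] survey related questions.

### 2.2 Generic Integer Programming Tools

A MIP with $d$ integer variables can be solved in time $f(d)$ times a polynomial in its length [20]. The cost of a sequence in Smith's order with a fixed starting time is convex in the numbers of jobs. This was exploited in [24, 16].

Koana and Kumabe [18] recently proved that high multiplicity bin packing is FPT, and Jansen, Ohnesorge and Schumacher [13] treat convex configuration costs. These results do not apply directly to tardiness, because the starting time of a sequence of tardy jobs is itself a variable.

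Ari and Hildebrand [2] prove that, in every fixed dimension, a rational quadratic polynomial can be minimized over the integer points of a rational polytope in polynomial time. Herrmann [10] shows that this problem is W[1]-hard in the dimension. His reduction does not bound the number of constraints, so it does not lead to instances with few job types.

## 3 Basic Results

Among the jobs completed in $I_u$, we call the first one the *leader* and the others the *followers*. Followers are processed entirely inside $I_u$. Let $\sigma_u$ be a fixed order of the types by non-increasing $w_j^u/p_j$.

**Definition 1** *A schedule is canonical if, in each interval $I_u$, the followers are processed in the order $\sigma_u$, with no idle time between followers of the same type.*

The next claim is essentially Claim 2 of [3].

**Claim 1** *Every feasible schedule can be made canonical without increasing its cost. If it has no idle time, none is introduced.*

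**Proof:** A follower of $I_u$ has release date at most $e_{u-1}$ and deadline at least $e_u$. View each idle unit between the leader and the last follower as a job of length 1 and slope 0. Sort these units and the followers by Smith's rule, keeping each type together. $\square$

**Proposition 1** *For fixed $k$ and $m$, the general problem is solvable in polynomial time.*

**Proof:** A canonical schedule splits into at most $m(k+1)$ runs. A run consists of jobs of one type, processed without idle time and completed in one interval. Enumerate the sequence of types and intervals of the runs.

A run of type $j$ in $I_u$ has an integer starting time $s\ge r_j$ and a size $y\ge1$. We require that $s+p_j\ge e_{u-1}+1$, and that $s+p_jy$ exceeds neither $e_u$, nor $\bar d_j$, nor the start of the next run. The sizes of the runs of type $j$ sum to $n_j$. The run costs
$$y\big(f_j^u+w_j^u(s-e_{u-1})\big)+w_j^up_j\,y(y+1)/2 .$$
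This is an integer quadratic program in fixed dimension, so [2] applies. $\square$

The products $ys$ make this program non-convex. We now show how to avoid them. Call an instance *regular* if all $r_j$ are zero and all $F_j$ are non-decreasing. Deadlines and upward jumps of the costs are allowed. Put $\omega=\max\{1,\max_{j,u}w_j^u\}$.

A feasible regular instance has an optimal canonical schedule without idle time. We write $e_{u-1}+\tau_u$ for the completion time of the leader of $I_u$. The next claim uses the exchange that underlies the appropriate partitions of [3].

**Claim 2** *Consider an optimal schedule without idle time for a regular instance. If the first follower of $I_u$ has type $b$, then $w_b^u\tau_u\le\omega p_b$.*

**Proof:** Let the leader have type $a$. It starts no later than $e_{u-1}$, so $p_a\ge\tau_u$. Exchange the two jobs. The leader is still completed in $I_u$, so it meets its deadline, and its cost grows by $w_a^up_b\le\omega p_b$. The follower is now completed no later than $e_{u-1}+p_b\in I_u$. Since $F_b$ is non-decreasing, its cost falls by at least $w_b^u\tau_u$. Optimality gives the claim. $\square$

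Let $\varphi$ be the piecewise linear function that interpolates $x^2/2$ at the integers. It is convex and even, and $\varphi(x)=x/2$ on $[0,1]$. As $\varphi(x)-x^2/2$ has period 1,
$$\varphi(W+x)-\varphi(x)=Wx+W^2/2,\qquad W\in\mathbb Z,\ x\in\mathbb R. \tag{1}$$

Fix an interval and omit the index $u$. Number the types in the order $\sigma_u$, and let $1,\dots,s$ be those of positive slope. Let $y_j$ be the number of followers of type $j$. For $j\le s$ put
$$\theta_j=p_j/w_j,\qquad W_j=\sum_{i=j}^s w_iy_i .$$
Thus $\theta_1\le\dots\le\theta_s$, and all $W_j$ are integers.

**Claim 3** *In a regular instance, let the followers be processed in the order $\sigma_u$, without idle time, from time $e_{u-1}+\tau$. Let $b\le s$ be such that $y_j=0$ for $j<b$, and put $\xi=\tau/\theta_b$. Then the followers cost*
$$\sum_j\Big(f_j+\frac{w_jp_j}2\Big)y_j+\theta_b\big(\varphi(W_b+\xi)-\varphi(\xi)\big)+\sum_{j=b+1}^s(\theta_j-\theta_{j-1})\,\varphi(W_j). \tag{2}$$

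**Proof:** With $W_{s+1}=0$, their cost is
$$\sum_jf_jy_j+\tau W_b+\sum_{j=b}^s\Big(p_jy_jW_{j+1}+w_jp_j\frac{y_j(y_j+1)}2\Big).$$
The $j$-th term of the last sum equals $\theta_j(W_j^2-W_{j+1}^2)/2+w_jp_jy_j/2$. Summing by parts, the non-linear part of the cost is
$$\theta_b\big(\xi W_b+W_b^2/2\big)+\sum_{j=b+1}^s(\theta_j-\theta_{j-1})W_j^2/2 .$$
Now apply (1). $\square$

The only non-convex term in (2) is $-\theta_b\varphi(\xi)$. By Claim 2 we may assume $0\le\xi\le\omega$, and on this range the term has only $\omega$ linear pieces. For total tardiness we have $\omega=1$, so it is linear.

The function $\varphi$ has a short description by reflections. This is a known technique [14, 4], and we include the proof.

**Claim 4** *For $0\le x\le2^r$, the condition $g\ge\varphi(x)$ can be expressed with $O(r+1)$ linear constraints and continuous variables. The condition $g=\varphi(x)$ needs $r$ binary variables in addition.*

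**Proof:** Put $x_r=x$ and $x_{i-1}=|x_i-2^{i-1}|$. By (1) and evenness, $\varphi(x_i)=\varphi(x_{i-1})+2^{i-1}x_i-2^{2i-3}$. Hence
$$\varphi(x)=x_0/2+\sum_{i=1}^r\big(2^{i-1}x_i-2^{2i-3}\big).$$
Each absolute value is modelled with one binary variable. If we only require $|x_i-2^{i-1}|\le x_{i-1}\le2^{i-1}$, the right-hand side is at least $\varphi(x)$, because $\varphi$ is non-decreasing on $[0,\infty)$. Equality can still be attained. $\square$

## 4 The type-indexed formulation

In this section all instances are regular. The binary variable $x_j^u$ equals 1 if the leader of $I_u$ has type $j$. The integer variable $y_j^u\ge0$ counts the followers of type $j$. The continuous variables $c_u,c'_u\ge0$ carry the non-linear parts of the costs of the leader and of the followers. The objective is
$$\min\ \sum_{u}\Big(c_u+c'_u+\sum_jf_j^u(x_j^u+y_j^u)+\frac12\sum_jw_j^up_jy_j^u\Big). \tag{3}$$

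### 4.1 Feasibility constraints

We put $t_0=0$ and impose, for all $j$ and $u$,
$$\sum_v(x_j^v+y_j^v)=n_j, \tag{4}$$
$$t_u=t_{u-1}+\sum_ip_i(x_i^u+y_i^u),\qquad t_u\le e_u, \tag{5}$$
$$\sum_ix_i^u\le1,\qquad y_j^u\le T\sum_ix_i^u, \tag{6}$$
$$\tau_u=t_{u-1}+\sum_ip_ix_i^u-e_{u-1},\qquad x_j^u=1\Rightarrow\tau_u\ge1, \tag{7}$$
$$x_j^u=y_j^u=0\quad\text{if }\bar d_j<e_u. \tag{8}$$

A solution defines a schedule without idle time. For $u=1,\dots,m$, we process the leader and then the followers in the order $\sigma_u$. By (5)–(7), the jobs assigned to $I_u$ are completed in $I_u$. By (4) and (8), the schedule is feasible. Conversely, every feasible canonical schedule without idle time satisfies (4)–(8).

### 4.2 Cost constraints

We describe these for one interval, in the notation of Claim 3. The binary variable $z_b$, $b\le s$, selects the type $b$ to be used in (2). The variables $\xi,\zeta,g_j,h_j$ are continuous. We impose
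$$x_j=1\Rightarrow c\ge w_j\tau\qquad(j\le k), \tag{9}$$
$$\sum_bz_b\le1,\qquad y_j\le T\sum_{b\le j}z_b\qquad(j\le s), \tag{10}$$
$$0\le\xi\le\omega,\quad\zeta=\varphi(\xi),\quad g_j\ge\varphi(W_j),\quad h_j\ge\varphi(W_j+\xi)\qquad(j\le s), \tag{11}$$
$$z_b=1\ \Rightarrow\ \theta_b\xi=\tau\ \text{ and }\ c'\ge\theta_b(h_b-\zeta)+\sum_{j=b+1}^s(\theta_j-\theta_{j-1})g_j\qquad(b\le s). \tag{12}$$

Since $W_j\le\omega T$, Claim 4 gives a linear description of (11) of polynomial size with $\lceil\log_2\omega\rceil$ binary variables. We bound all variables by sufficiently large numbers of polynomial length that do not depend on the $n_j$. The implications then become ordinary big-$M$ constraints.

**Theorem 1** *For a regular instance, (3)–(12) is an exact MIP formulation of size polynomial in $L$, with at most $3km+m\lceil\log_2\omega\rceil$ integer variables. The multiplicities occur only as right-hand sides. The instance can be solved in time $f(k,m)\,\omega^mL^{O(1)}$.*

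**Proof:** Consider a solution and the schedule that it defines. By (9), the objective accounts for at least the cost of each leader. If an interval has a follower of positive slope, then (10) gives a type $b$ with $z_b=1$ and $y_j=0$ for $j<b$. By (11), (12) and Claim 3, the objective accounts for at least the cost of the followers. Otherwise they cost $\sum_jf_jy_j$, and $c'\ge0$. So the schedule costs at most the value of (3).

Conversely, take an optimal canonical schedule without idle time. If the first follower of an interval has a type $b$ of positive slope, set $z_b=1$ and $\xi=\tau/\theta_b$. Claim 2 gives $\xi\le\omega$. In every other interval, no follower has positive slope, and we set $z=0$ and $\xi=0$. Give $g_j,h_j,c,c'$ their least feasible values. Then (3) equals the cost of the schedule.

There are at most $4^{km}(2\omega)^m$ ways to fix the binary variables. Each leaves a MIP with $km$ integer variables, which we solve by [20]. $\square$

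In particular, $1\,|\,\bar d_j\,|\sum T_j$ has a compact formulation with $O(k^2)$ integer variables and is FPT in $k$. The problem $1\,|\,\bar d_j\,|\sum w_jT_j$ is FPT in $k$ and the largest weight.

### 4.3 The number of integer variables

Fix all data except the multiplicity vector $n$. A *uniform formulation with $d$ integer variables* is a convex set $\mathcal K$ such that, for every feasible $n$, the optimal cost equals
$$\min\{c:(n,c,z,v)\in\mathcal K,\ z\in\mathbb Z^d\}.$$
Here $v$ is any vector of continuous variables. The formulation above is uniform. The following proof uses the midpoint argument of Lubin, Vielma and Zadik [22].

**Proposition 2** *For every even $m$ and every $\omega\ge4$, there are regular data with $3m/2$ types and $m$ intervals for which every uniform formulation has at least $\frac m2\log_2\lfloor\omega/4\rfloor$ integer variables.*

**Proof:** Let $R=2\lfloor\omega/4\rfloor$. Take $m/2$ consecutive periods of length $2R$, each split into two equal intervals. For $1\le t_i\le R$, period $i$ has the following jobs:

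- $t_i$ unit jobs of cost zero, with deadline at the middle of the period;
- one long job of length $R$ and cost $\omega C_j$, with deadline at its end;
- $R-t_i$ unit jobs of cost $C_j$, with deadline at its end.

By induction on $i$, the jobs of each period fill that period. The jobs of the first type must precede the long job. If a job of the third type precedes it, we move that job just behind the long job. This saves at least $\omega$ and costs less than $2R\le\omega$. So the listed order is optimal, and the optimal cost is an affine function of $t$ minus $\frac12\sum_it_i^2$. It is strictly concave in $t$.

There are $\lfloor\omega/4\rfloor^{m/2}$ vectors $t$ with even entries. Suppose that two of them have optimal solutions whose vectors $z$ agree modulo 2. The midpoint of these solutions lies in $\mathcal K$, has integral $n$ and $z$, and costs less than the optimum for that $n$. This is a contradiction. $\square$

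### 4.4 Identical parallel machines

**Theorem 2** *Consider a regular instance on $\mu$ identical machines, with $\mu$ in binary. Its optimal cost can be computed in time $f(k,m,\omega)L^{O(1)}$. In particular, computing the optimal value of $P\,|\,\bar d_j\,|\sum T_j$ is FPT in $k$.*

**Proof:** We combine Theorem 1 with the residue class method of Koana and Kumabe [18]. Drop (4) and fix the binary variables. Project the resulting polytope onto the variables $y$ and the objective value. This gives a polytope $\mathcal P\subset\mathbb R^d$ with $d=km+1$.

An integer point of $\mathcal P$ describes a schedule of one machine and an upper bound on its cost. By Theorem 1, every feasible job set of one machine occurs with its optimal cost in one of these polytopes.

For each $\mathcal P$ and each residue class of $\mathbb Z^d$ modulo $d$, let $Q$ be the convex hull of the points of that class in $\mathcal P$. We discard empty sets $Q$. The number of the remaining sets is bounded by a function of $k,m,\omega$.

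We claim that, for an integer $\lambda\ge1$, every integer point $z\in\lambda Q$ is a sum of $\lambda$ integer points of $Q$. By Carathéodory's theorem, $dz=\sum_{i=0}^d\beta_iv_i$ with vertices $v_i$ of $Q$, $\beta_i\ge0$ and $\sum_i\beta_i=d\lambda$. Then $\sum_i\lfloor\beta_i\rfloor\ge d(\lambda-1)$. So we can take $\lambda-1$ groups of $d$ vertices out of this sum. The average of each group is an integer point of $Q$, since the vertices are congruent modulo $d$. Subtracting these averages from $z$ leaves an integer point which is a convex combination of the $v_i$. This proves the claim.

The problem is therefore an integer program with variables $\lambda_Q\in\{0,\dots,\mu\}$ and $z_Q\in\lambda_QQ\cap\mathbb Z^d$. The number of machines, the number of jobs of each type and the total cost are linear in these variables.

Linear optimization over $Q$ is a MIP with $d$ integer variables. By the equivalence of optimization and separation [8], we can separate in FPT time over the polytope $\{(\lambda,z):0\le\lambda\le\mu,\ z\in\lambda Q\}$. Integer programming over a well-described polytope given by a separation oracle is FPT in the dimension [8, Section 6.7]. $\square$

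## 5 Hardness results

Notation introduced in this section is local to it. ETH denotes the Exponential Time Hypothesis [12].

**Theorem 3** *With all numbers in binary, each of the problems*
$$1\,||\textstyle\sum w_jT_j,\qquad1\,|\,r_j\,|\sum C_j,\qquad1\,||\sum(E_j+T_j),\qquad1\,|\,\bar d_j\,|\sum w_jC_j$$
*is W[1]-hard in the number $k$ of job types. Under ETH, none of them can be solved in time $f(k)L^{o(k)}$.*

We use three conventions.

- A constant called *large* only has to exceed an explicit expression in the numbers chosen before it. Each reduction makes a bounded number of successive choices of this kind, so all lengths remain polynomial.
- We allow rational times and weights. They are made integral at the end by scaling.
- Let $\ell_0,\ell_1,\dots$ be integer-valued affine functions with $|\ell_i|<K$ on the integer points of a box. On these points, the equations $\ell_i=0$ are equivalent to the single equation $\sum_iK^i\ell_i=0$. We call this *aggregation*.

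### 5.1 A quadratic problem with one equation

**Problem Q.** We are given integers $U\ge1$, $\alpha_1,\dots,\alpha_q$, $\beta$, $\gamma$ and non-zero integers $\kappa_1,\dots,\kappa_q$. Is there $z\in\{0,\dots,U\}^q$ such that
$$\sum_i\alpha_iz_i=\beta\qquad\text{and}\qquad\sum_i\kappa_iz_i^2\le\gamma\ ?$$

We start from $h$-SUM. Here we are given $h$ lists $(a_{l1},\dots,a_{lN})$ of non-negative integers, and we must choose one entry of each list so that the sum is a given number $s$. This problem is W[1]-hard in $h$ [6, 1].

We store each list in a single integer and select an entry with a Pell equation. The use of this equation to produce exponential growth is classical in Diophantine definability [5]. Nguyen and Pak [25] use continued fractions to store long lists in few coefficients.

**Proposition 3** *The problem $h$-SUM reduces in polynomial time to Problem Q with $q=O(h)$.*

**Proof:** Let $B\ge2$ exceed all list entries. Put $H=2B$ and $\Delta=H^2-1$, and define integers $X_i,Y_i$ by
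$$X_i+Y_i\sqrt\Delta=(H+\sqrt\Delta)^i .$$
The pairs $(X_i,Y_i)$, $i\ge0$, are exactly the non-negative integer solutions of $x^2-\Delta y^2=1$ (see [5]). We have $Y_1=1$ and $Y_{i+1}=HY_i+X_i\ge2BY_i$. The numbers $X_N$ and $Y_N$ have $O(N\log B)$ bits.

Fix a list $l$. Put $b_1=a_{l1}$. Let $b_{i+1}$ be the least integer that is at least $b_iY_{i+1}/Y_i$ and congruent to $a_{l,i+1}$ modulo $B$. Then
$$b_{i+1}+1\le b_iY_{i+1}/Y_i+B+1\le(b_i+1)Y_{i+1}/Y_i .$$
So the intervals $[b_i/Y_i,(b_i+1)/Y_i)$ are nested. With $c_l=b_N$, we obtain
$$\lfloor c_lY_i/Y_N\rfloor=b_i\equiv a_{li}\pmod B,\qquad1\le i\le N. \tag{13}$$

For each list, introduce non-negative integer variables $x_l,y_l,o_l,v_l$ with
$$1\le y_l\le Y_N,\qquad x_l\le X_N,\qquad Y_Nx_l\ge X_Ny_l, \tag{14}$$
$$v_l\le B-1,\qquad0\le c_ly_l-Y_N(Bo_l+v_l)\le Y_N-1. \tag{15}$$
We also require $\sum_lv_l=s$.

Since $X_N^2/Y_N^2>\Delta$, the constraints (14) imply $x_l^2-\Delta y_l^2\ge1$. Equality forces $(x_l,y_l)=(X_i,Y_i)$ for some $1\le i\le N$. All these pairs satisfy (14), because $X_i^2/Y_i^2=\Delta+1/Y_i^2$ decreases with $i$. For such a pair, (15) has a unique solution, and $v_l=a_{li}$ by (13). Hence the $h$-SUM instance is positive if and only if the system has a solution with $\sum_l(x_l^2-\Delta y_l^2)\le h$.

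Add slack variables. All variables are bounded by a number $U$ of polynomial length. Aggregate the equations. Finally, let $C=qU^2+1$, and replace each $\kappa_i$ by $C\kappa_i+1$ and $\gamma$ by $C\gamma+C-1$. This preserves the answer and makes all coefficients non-zero. $\square$

### 5.2 Total weighted tardiness

We use separator jobs, as in the classical reductions of [21]. Here the separators are allowed to move slightly, and their displacements enter the cost quadratically, with signs that we can choose.

**Proposition 4** *Problem Q reduces in polynomial time to $1\,||\sum w_jT_j$ with at most $6q$ types.*

**Proof:** *Step 1: prefix sums.* Let $g=2q$ and let $K$ be a large integer. Put
$$a_{2i-1}=K^i+\alpha_i,\qquad a_{2i}=-K^i,\qquad c_{2i-1}=\kappa_iK^{-2i},\qquad c_{2i}=0 .$$
For $x\in\{0,\dots,U\}^g$, let $t_u=\sum_{v\le u}a_vx_v$. By aggregation, $t_g=\beta$ holds exactly when $x_{2i-1}=x_{2i}=z_i$ for a vector $z$ with $\sum_i\alpha_iz_i=\beta$. In that case $t_{2i-1}=K^iz_i+\sum_{j\le i}\alpha_jz_j$. So, for large $K$, the sum $\sum_{u<g}c_ut_u^2$ differs from $\sum_i\kappa_iz_i^2$ by less than $1/2$. The instance of Q is thus positive if and only if some $x$ satisfies
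$$t_g=\beta,\qquad\sum_{u<g}c_ut_u^2\le\gamma+\tfrac12 . \tag{16}$$

*Step 2: the jobs.* Put
$$A=|\beta|+U\sum_u|a_u|,\qquad P_u=12gA(2U+1)^{u-1},\qquad B_u=U\sum_{v\le u}P_v .$$
Note that $P_{u+1}=2B_u+P_1$. For $1\le u\le g$, class $u$ consists of $U$ *plain items* of length $P_u$ and $U$ *marked items* of length $P_u+a_u$. Let $Y=B_g+\beta$, and let $G>0$ be the total length of all items minus $Y$.

Choose a large integer $\Lambda$, and then a large $M$. Put
$$b_u=\Lambda+B_u+u,\qquad\rho_u=M+2\sum_{v=u}^{g-1}c_v,\qquad\lambda_u=2c_ub_u-\rho_u,\qquad\delta_u=\frac{a_u\sum_{v=u}^{g-1}\lambda_v}{\rho_u(P_u+a_u)} .$$
An item of class $u$ and length $p$ has weight $\rho_up$. Its due date is $G+p/2$ if it is plain, and $G+p/2+\delta_u$ if it is marked. For large $M$ we have $\rho_u\ge M/2$ and $|\lambda_u|\le2M$. Hence
$$|\delta_u|<\tfrac12,\qquad U\sum_u\rho_u(P_u+a_u)|\delta_u|\le2gAM . \tag{17}$$

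There are also $g$ *separators*. Separator 0 has length $\Lambda$ and due date $G+\Lambda$. For $1\le u<g$, separator $u$ has length 1 and due date $G+b_u+A$. The weights of the separators are positive and exceed the threshold $\Gamma$ defined below.

*Step 3: proper schedules.* Let $x$ satisfy $t_g=\beta$. Block $u$ consists of $x_u$ marked and $U-x_u$ plain items of class $u$. The other items have total length $G$. A *proper schedule* processes them first. It then processes, without idle time,

separator 0, block 1, separator 1, …, separator $g-1$, block $g$.

Block $u$ occupies $[G+b_{u-1}+t_{u-1},\,G+b_u-1+t_u]$, where $b_0=\Lambda$ and $t_0=0$. The tardy jobs are exactly the items of the blocks.

A tardy plain item costs $\rho_u\int(t-G)\,dt$, the integral being taken over its processing interval. For a marked item we subtract $\rho_u(P_u+a_u)\delta_u$. The integrals sum to
$$\sum_u\frac{\rho_u}2\Big((b_u-1+t_u)^2-(b_{u-1}+t_{u-1})^2\Big)=\Gamma_0+\sum_{u<g}(c_ut_u^2+\lambda_ut_u),$$
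where $\Gamma_0$ is the value of the left-hand side at $t=(0,\dots,0,\beta)$. By the choice of $\delta_u$, the subtracted terms sum to $\sum_{u<g}\lambda_ut_u$. So a proper schedule costs $\Gamma_0+\sum_{u<g}c_ut_u^2$.

Set $\Gamma=\Gamma_0+\gamma+1/2$. By (16), it remains to show that every schedule without idle time and of cost at most $\Gamma$ is proper.

*Step 4: cheap schedules are proper.* In such a schedule the completion times are integers, so all separators are on time. Put
$$\Phi=\sum_{\text{items }j}p_j\,(C_j-p_j/2-G)^+,\qquad\Phi_0=\Lambda Y+\frac{Y^2}2+\sum_{u=1}^{g-1}(Y-B_u).$$
Write $O(1)$ for terms bounded independently of $M$. Expanding $\Gamma_0$ gives $\Gamma=M\Phi_0+O(1)$. By (17), the schedule costs at least $M\Phi-2gAM-O(1)$. For large $M$ we get
$$\Phi\le\Phi_0+3gA . \tag{18}$$

The items after separator 0 have total length at least $Y$. If this length were at least $Y+1$, then $\Phi\ge(Y+1)(\Lambda-G)$, which contradicts (18) for large $\Lambda$. So the length is $Y$. The other items fill $[0,G]$, and all other separators follow separator 0.

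Suppose that $N_u$ items of class $u$ follow separator 0, and that $x_u$ of them are marked. Then
$$\sum_u(N_u-U)P_u=\beta-t_g .$$
The left-hand side is a multiple of $P_1$, and the right-hand side is at most $A<P_1$ in absolute value. So both vanish. As $0\le N_u\le2U$, uniqueness of digits in base $2U+1$ gives $N_u=U$ for all $u$.

Let $Z_u$ be the total length of the items between separators 0 and $u$. Separator $u$ delays items of total length $Y-Z_u$ by one unit. Hence
$$\Phi=\Phi_0+\sum_{u=1}^{g-1}(B_u-Z_u).$$
The due date of separator $u$ gives $Z_u<B_u+g+A<P_{u+1}-A$. So only classes $1,\dots,u$ contribute to $Z_u$, and $Z_u\le B_u+t_u\le B_u+A$.

If an item of one of these classes follows separator $u$, the last bound improves by at least $P_1-A$. Then $\Phi\ge\Phi_0+P_1-gA$, contrary to (18). Therefore the schedule is proper. $\square$

### 5.3 Unit weights with release dates or earliness costs

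We now replace weights by streams of very short jobs, a device used for instance in [15]. The two problems are treated together.

A *fluid* with centre $c$, volume $V$ and integer density $N$ is a type with $NV$ jobs of length $1/N$. In $1\,|\,r_j\,|\sum C_j$ these jobs have release date $c$. In $1\,||\sum(E_j+T_j)$ they have due date $c+1/(2N)$. We drop an additive constant from the first objective. In both problems, a job of the fluid then costs the distance from its midpoint to $c$. At most one job has $c$ in its interior. So a fluid that occupies the set $X$ has
$$N\int_X|t-c|\,dt-1\ \le\ \text{cost}\ \le\ N\int_X|t-c|\,dt . \tag{19}$$

**Proposition 5** *Problem Q reduces in polynomial time to $1\,|\,r_j\,|\sum C_j$ and to $1\,||\sum(E_j+T_j)$, with at most $16q+1$ types.*

**Proof:** *Step 1: copies of the variables.* For each $i$, take four variables in $\{0,\dots,U\}$ with
$$x_{i1}+x_{i2}=U,\qquad x_{i3}+x_{i4}=U,\qquad\begin{cases}x_{i1}+x_{i3}=U&\text{if }\kappa_i<0,\\x_{i2}+x_{i4}=U&\text{if }\kappa_i>0.\end{cases}$$
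The solutions are the vectors $(z_i,U-z_i,U-z_i,z_i)$. Aggregate these equations with $\sum_i\alpha_ix_{i1}=\beta$, using a large $K$ and giving the multiplier 1 to this last equation. We obtain one equation $\sum_ua_ux_u=b$ in $g=4q$ variables, with all $a_u>0$ and $0<b\le S:=U\sum_ua_u$.

We call $(i1,i2)$ and $(i3,i4)$ the two *pairs* of $i$. For both pairs $(u,v)$, the difference $a_v-a_u$ has the sign of $\kappa_i$. Therefore
$$\nu_{uv}=\frac{\kappa_i}{a_v(a_v-a_u)}>0 .$$

*Step 2: items and bins.* Number the variables $1,\dots,g$ and put $P_u=3S(2U+1)^{u-1}$. Class $u$ has $U$ plain items of length $P_u$ and $U$ marked items of length $P_u+a_u$. Their release dates, or due dates, are zero, so each item costs its completion time.

The time axis starts with a *test bin* of length $U\sum_uP_u+b$. Then, for each pair $(u,v)$, come three bins:

- bin $u$, of length $U(P_u+a_u)$;
- bin $v$, of length $U(P_v+a_v)$;
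- an *overflow bin*, of length $2S$.

Each bin is followed by an interval of length at least 1, called a *wall*. The two walls between the three bins of a pair are its *inner walls*.

Consider a packing of all items into the bins, and round the item lengths down to the numbers $P_u$. These are multiples of $3S$. So the rounded load is at most $U\sum_uP_u$ in the test bin, at most $UP_u$ in bin $u$, and zero in an overflow bin. These bounds add up to the total rounded length, so all of them are attained. By uniqueness of digits in base $2U+1$, bin $u$ holds exactly $U$ items, all of class $u$.

Let $x_u$ be the number of marked items of class $u$ in the test bin. The free time in bin $u$ is then $s_u=a_ux_u\le S$, and the test bin gives $\sum_us_u\le b$. Conversely, every $x\in\{0,\dots,U\}^g$ with $\sum_ua_ux_u\le b$ comes from a packing.

*Step 3: measuring the free time.* For a pair $(u,v)$, let $c$ be the point $S$ units before the end of bin $u$. Let bin $v$ start at $c+\ell$ and the overflow bin at $c+\ell'$. Once $\ell'$ is fixed, we make the wall before bin $u$ longer than $\ell'+2S$.

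For given $x$, we minimize $\int_X|t-c|\,dt$ over all placements of the items in their bins, and all sets $X$ of measure $2S$ that avoid items and walls. The minimum is attained when $X$ consists of the last $s_u$ units of bin $u$, the first $s_v$ units of bin $v$, and the first $2S-s_u-s_v$ units of the overflow bin.

Indeed, for every $r\le\ell'+2S$, this placement maximizes the free time within distance $r$ of $c$. This is clear for bin $v$. In bin $u$, free time that precedes an item is at distance at least $2S$ from $c$. All other free time of that bin lies in its last $s_u$ units, which are within distance $S$ of $c$. Free time outside the three bins is farther than $\ell'+2S$.

The minimum therefore equals
$$\psi_{uv}=2S(\ell'+S)+s_us_v+s_v^2-(\ell'+S)s_u-(\ell'-\ell+2S)s_v . \tag{20}$$
Up to a constant, lengthening the first inner wall by $\delta$ adds $-\delta s_u$ to (20). Lengthening the second one adds $-\delta(s_u+s_v)$.

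Put $\Psi(x)=\sum_{(u,v)}\nu_{uv}\psi_{uv}$, and start with inner walls of length 1. If $\sum_us_u=b$, then $x$ comes from a vector $z$ as in Step 1, and (20) gives
$$\Psi=\text{constant}+\sum_i(2\kappa_iz_i^2+\lambda_iz_i)$$
for some rationals $\lambda_i$. Lengthening the first inner wall of the pair $(i1,i2)$ decreases $\lambda_i$ linearly. Doing so for the pair $(i3,i4)$ increases it linearly. In this way we make every $\lambda_i$ zero.

Next, lengthen the second inner wall of each pair by $\Pi/\nu_{uv}$, for a large $\Pi$. Up to a constant, this adds $\Pi(b-\sum_us_u)$ to $\Psi$. We obtain a computable number $\Psi_0$ such that
$$\Psi(x)=\Psi_0+2\sum_i\kappa_iz_i^2\ \text{ if }\sum_us_u=b,\qquad\Psi(x)\ge\Psi_0+2\gamma+2\ \text{ if }\sum_us_u<b .$$
So a positive instance of Q has a packing with $\Psi\le\Psi_0+2\gamma$. In a negative instance, all packings have $\Psi\ge\Psi_0+2\gamma+2$.

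*Step 4: the fluids.* There is one fluid for each pair and one for each wall, so their number is $F=2g+1$. Let $n_0=2gU$ be the number of items, and let $T_0$ be the end of the last bin. Choose $M>\max\{n_0T_0,F+1\}$ such that all $M\nu_{uv}$ are integers. Put $\Gamma=M(\Psi_0+2\gamma+1)$, and make the last wall longer than $|\Gamma|+F$.

Each pair has a *probe*, which is a fluid with centre $c$, volume $2S$ and density $M\nu_{uv}$. Each wall $J$ has a fluid of volume $|J|$ and density $N$, where $N$ is large and all $N|J|$ are integers. Its centre $c_J$ is the left end of $J$ in the problem with release dates, and the midpoint of $J$ in the other problem. The threshold is
$$\Gamma+\sum_JN\int_J|t-c_J|\,dt .$$
The instance has at most $2g+F=16q+1$ types.

Suppose that the instance of Q is positive. Put the wall fluids in their walls, and place the items and probes as in Step 3. The probe jobs fit exactly, since the $s_u$ and the densities are integers. The probes cost at most $M(\Psi_0+2\gamma)$, and the items at most $n_0T_0<M$. So the threshold is met.

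*Step 5: the converse.* Consider a schedule that meets the threshold. Let $\eta_J$ be the measure of the part of $J$ that is not occupied by its own fluid. Among the times available to this fluid, $J$ consists of those nearest to $c_J$. A volume $\eta_J$ of the fluid lies outside $J$, on at most two sides. So its integral exceeds the integral over $J$ by at least $\eta_J^2/4$. By (19),
$$\sum_J\frac{N\eta_J^2}4+\sum_{\text{probes}}M\nu_{uv}\int_X|t-c|\,dt+\sum_{\text{items}}C_j\ \le\ \Gamma+F . \tag{21}$$

Fix $0<\eta<1/2$ with $(n_0+F)\,\eta\,T_0\,M\sum\nu_{uv}\le1$. For large $N$, (21) gives $\eta_J\le\eta$ for every wall. It also shows that no item is completed after the last wall. Thus every item lies in a bin, apart from a protrusion of at most $\eta$ on either side. Item and bin lengths are integers, so the items of each bin fit into it. They define a packing $x$.

Push the protruding items back into their bins. This moves each item by at most $\eta$. The set occupied by a probe now avoids items and walls, except for a part of measure at most $(n_0+F)\eta$. By Step 3, its integral is at least $\psi_{uv}-(n_0+F)\eta T_0$. Hence (21) gives
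$$M\Psi(x)\le\Gamma+F+1<\Gamma+M .$$
So $\Psi(x)<\Psi_0+2\gamma+2$, and the instance of Q is positive. $\square$

### 5.4 Proof of Theorem 3

We first reduce $1\,|\,r_j\,|\sum C_j$ to $1\,|\,\bar d_j\,|\sum w_jC_j$ by reversing time. Let $T=\max_jr_j+\sum_jn_jp_j$. Some optimal schedule ends by time $T$. Give each job the deadline $T-r_j$ and the weight $2p_j-1$. Add $\max_jr_j$ unit jobs of deadline $T$ and weight 2, which represent idle time.

A feasible schedule of the new instance, with completion times $C'_j$, fills $[0,T]$. So the sum of $p_jC'_j$ over all jobs is constant. The objective is therefore a constant minus the sum of $C'_j$ over the original jobs. The mirrored schedule has $C_j=T-C'_j+p_j$, so the two instances are equivalent. Only one type has been added.

With Propositions 3–5, we have polynomial reductions from $h$-SUM to all four problems, with $k=O(h)$. This proves W[1]-hardness.

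For the second statement we use the usual splitting argument (compare [26]). Under ETH, there is $\varepsilon>0$ such that Subset Sum with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{\varepsilon n})$. This follows from the sparsification lemma [12] and the standard reduction from 3-SAT. Split the numbers into $h$ groups, and list the subset sums of each group. For fixed $h$, our reductions give instances with $k=O(h)$ and $L=2^{O(n/h)}n^{O(1)}$, where the constants in the exponents are absolute. For a large fixed $h$, an algorithm with running time $f(k)L^{o(k)}$ would contradict the choice of $\varepsilon$. $\square$

The other hard entries of Table 1 contain one of these four problems as a special case.

## 6 Conclusions

We have determined the complexity of the classical single machine objectives with respect to the number of job types, when all numbers are written in binary. For regular instances with bounded slopes, the interval decomposition gives a compact MIP whose number of integer variables depends only on the numbers of types and intervals. For the four problems of Theorem 3, no such formulation can be constructed in polynomial time unless FPT = W[1]. They remain polynomially solvable for every fixed number of types.

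Our reductions use exponentially large multiplicities, so they say nothing about instances in which the jobs are listed one by one. The reduction for weighted tardiness also uses exponentially large weights. We do not know whether that problem is FPT in $k$ when only the weights are written in unary.

The hard instances have $m=\Theta(k)$ intervals. It would be interesting to know whether the general problem can be solved in time $f(k,m)L^{O(m)}$. By Theorem 3, this exponent would be optimal under ETH.

Finally, we have studied the number of integer variables of the formulation and not the strength of its linear relaxation. Its practical behaviour remains to be tested.
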